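# Percentile Optimization with Log-Concave Prior Ambiguity: An Algorithm Beyond the Mode and a Sharp Threshold for Symmetric Dirichlet Beliefs

Claude

*Autonomous unpublished manuscript*

A controller who distrusts a prior over $m$ candidate models can place a distribution on priors and minimize the $(1-\epsilon)$-quantile of the expected cost. We ask when this nonconvex problem can be solved efficiently, given a solver for the problem with a known prior. For every log-concave distribution on joint priors, we give a randomized algorithm that finds an $\eta$-optimal policy, provided the quantile of some optimal policy lies beyond the mode of its cost density by a fixed margin. For fixed $\epsilon$ and margin, the algorithm is quasi-polynomial in $m/\eta$, and polynomial when the Poincaré constant is bounded. For the symmetric Dirichlet distribution with parameter $a$, there is a sharp threshold $\theta(a)=\mathbb P(\mathrm{Gamma}(a)\le a-1)$. If $\epsilon<\theta(a)$, polynomially many solver calls suffice for every decision problem. If $\epsilon>\theta(a)$, some decision problems require exponentially many calls at accuracy of order $1/m$, and reaching that accuracy is NP-hard.

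Key words: Model Ambiguity, Percentile Optimization, Chance Constraints, Computational Complexity

## 1. Introduction

Service systems often have to be controlled before their parameters are known. A Bayesian controller handles this by learning while operating, but must first commit to a prior. Bren and Saghafian (2018), motivated by patient flow in Emergency Departments, propose treating the prior itself as random and optimizing a percentile of the resulting expected cost. Their central idea is that this robust problem should be solved through the non-robust one. They locate a least favorable prior on the convex floating body of the distribution of priors, and they suggest the approach for Bayesian decision problems in general. For large systems they turn to a heuristic.

The obstacle to such a reduction is nonconvexity. A percentile need not be convex in a policy's vector of costs, and then no fixed set of priors represents it exactly. This already happens for the uniform distribution on three models (Remark 1). It is therefore unclear when the ability to solve the non-robust problem is enough.

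We show that the answer depends on the position of the percentile relative to the mode of the cost. Our first result covers every log-concave distribution on joint priors, with no symmetry or independence assumption. If the optimal percentile lies beyond the mode by a fixed margin, then a near-optimal policy can be found with quasi-polynomial effort, and with polynomial effort if the Poincaré constant is bounded. The margin is needed at only one optimal policy, and the objective may be nonconvex even there.

Our second result shows that the mode is the right dividing line. For symmetric Dirichlet distributions, we find the risk level at which the required number of non-robust solves changes from polynomial to exponential. This level is $1-2/e\approx0.264$ for parameter 2. It is zero for the uniform distribution.

The algorithm rests on a structural property of log-concave measures. A suitable random convex region contains the optimum with substantial probability. Inside that region, and apart from a few directions, a change of policy adds noise that depends on the current cost almost only through their covariance. Beyond the mode, this makes stationary points nearly optimal.

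Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the structural results, Section 5 the algorithm, and Section 6 the Dirichlet threshold. Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Delage and Mannor (2010) study percentile optimization for Markov decision processes. They obtain a convex program for Gaussian rewards and NP-hardness for general uncertainty. Later work constructs conservative ambiguity sets or Bellman operators (Gupta (2019), Lobo et al. (2023)), in the spirit of the safe approximations of Nemirovski and Shapiro (2006). We seek the true optimum to any prescribed accuracy.

Exact methods for chance constraints mostly rely on convexity. For $\epsilon\le1/2$, convexity holds for Gaussian coefficients (Kataoka (1963)) and symmetric log-concave coefficients (Lagoa et al. (2005)). Nagy et al. (2019) survey the corresponding theory of floating bodies. Convexity at small risk levels is known for other structured models (Laguel et al. (2021), Zhang and Lisser (2026)).

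The closest algorithmic ideas are in the approximation schemes of Daskalakis et al. (2014) and De (2018) for particular problems with independent coefficients. Those schemes treat a few large weights separately and approximate the rest by a Gaussian. Without independence there are no distinguished coordinates, so we obtain the exceptional directions from a random contraction of cumulant tensors.

Several of our tools come from elsewhere:

- Iterating the Poincaré inequality on polynomials follows Adamczak and Wolff (2015) and Li and Liu (2022). The third-order tensor bound is familiar from Eldan (2013).
- Random contractions are used for tensor decomposition by Ma et al. (2016). Our Gaussian shift argument is the standard proof of the dual Sudakov inequality (Ledoux and Talagrand (1991)).
- The derivatives of a quantile appear in Gouriéroux et al. (2000).
- Varying a gamma sum by adding an exponential variable is a technique of Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015).
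- Our oracle lower bound hides a point outside a ball, in the tradition of Bárány and Füredi (1987).

## 3. The Control Problem with an Ambiguous Prior

### 3.1. The Non-Robust Problem

Nature selects one of $m\ge2$ models. A policy may learn from observations and may randomize. Its *cost vector* $w\in[0,1]^m$ lists its normalized expected cost under each model. We assume that the set $\mathcal K$ of cost vectors is compact. It is convex because policies can be mixed at time zero. Under a prior $b$ in the simplex $\mathcal B$, the optimal cost is
$$V(b)=\min_{w\in\mathcal K}b\cdot w .$$
A *non-robust solver* takes $b$ and returns an optimal policy with its cost vector.

In the queue of Bren and Saghafian (2018), a model is a vector of service rates. If one class is ambiguous, $\mathcal B$ is their belief space. If several are, we use joint priors on the rate vectors. Their parametrization by independent class beliefs makes costs multilinear and is not covered here.

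### 3.2. The Percentile Problem

Let $B$ be a random prior. For a random variable $S$ with a positive density on an interval, define $Q_p(S)$ by $\mathbb P(S>Q_p(S))=p$. A constant is its own quantile. For $\epsilon\in(0,1)$, the problem is
$$Y^*=\min_{w\in\mathcal K}Y(w),\qquad Y(w)=Q_\epsilon(w\cdot B).$$

Definition 1 **(Falling Tail)**. *Let $0<\gamma<1-\epsilon$. A log-concave variable $S$ with density $f$ is $\gamma$-falling if*
$$f(Q_\epsilon(S))\le(1-\gamma^2)\,f(Q_{\epsilon+\gamma}(S)).$$
*Constants are $\gamma$-falling by convention. A policy is $\gamma$-falling if $w\cdot B$ is.*

A nonconstant log-concave variable is $\gamma$-falling for some $\gamma>0$ exactly when $Q_\epsilon(S)$ lies strictly to the right of every mode.

For log-concave $B$, write $B=\mathbb EB+AX$, where $X\in\mathbb R^d$ is isotropic (mean zero, identity covariance) and $1\le d<m$. Then
$$w\cdot B=c+v\cdot X,\qquad c=w\cdot\mathbb EB,\qquad v=A^{\mathrm T}w,$$
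and $|c|,\|v\|\le\|w\|_\infty$. Let $C_P\ge1$ be a known Poincaré constant for $X$, so that $\operatorname{Var}h(X)\le C_P\,\mathbb E\|\nabla h(X)\|^2$ for smooth $h$. By Klartag (2023), we may always take $C_P=O(\log m)$.

Algorithms access $\mathcal K$ through the solver. They may sample $B$, and they are given its moments up to a fixed order. We count solver calls, samples and real arithmetic operations, with exact linear algebra at polynomial cost.

## 4. Structure of the Percentile Objective

Let $\kappa_j$ be the $j$th cumulant tensor of $X$, and fix $k\ge3$. View the contraction $\kappa_j(v,\cdot,\ldots,\cdot)$ as a $d\times d^{j-2}$ matrix. Place these matrices side by side for $j=3,\dots,k$ to form a $d\times n$ matrix $M(v)$, which is linear in $v$. The vector $u^{\mathrm T}M(v)$ controls all mixed cumulants of $v\cdot X$ and $u\cdot X$ of orders 3 through $k$. Unmarked matrix norms are operator norms.

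Proposition 1 **(Random Decoupling)**. *Let $X$ be isotropic and log-concave. There is a constant $C_k\ge1$ such that $L=C_kC_P^{k/2}$ satisfies $\|M(v)\|_{\rm HS}\le L\|v\|$ for all $v$, and the following holds. Let $\delta,s>0$ and $\|v^*\|\le s$. For a standard Gaussian vector $g$, set*
$$z=\frac{\delta s}{2\ell}\,g,\qquad \ell=L\sqrt{2\log(d+n)}.$$
*Let $E$ be the span of the left singular vectors of $M(z)$ with singular values above $2\delta s$.*

*(i) With probability at least $\frac12(d+n)^{-4L^2/\delta^2}$, both $\|M(v^*-z)\|\le\delta s$ and $\dim E\le L^2/\delta^2$.*

*(ii) If $\|M(v-z)\|\le2\delta s$ and $u\perp E$ is a unit vector, then $\|u^{\mathrm T}M(v)\|\le4\delta s$.*

The region in (ii) is convex, and drawing it requires only a bound on $\|v^*\|$. The next result describes the percentile along the decoupled directions.

Proposition 2 **(Behavior Beyond the Mode)**. *Given $\epsilon,\gamma$ and $r\in(0,1)$, there are $k\ge3$ and $\delta_0\in(0,1)$ with the following property. Let $(S,U)$ be a centered log-concave pair with unit variances. Suppose that $S$ is $\gamma$-falling, and that all cumulants of orders 3 through $k$ involving both $S$ and $U$ are at most $\delta_0$ in absolute value. Put $\varphi(t)=Q_\epsilon(S+tU)$.*

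*(i) If $\operatorname{Cov}(S,U)\le-r/4$, then $\varphi(t)<\varphi(0)-\delta_0$ for some $t\in[0,r]$.*

*(ii) Suppose $S=S'+\tau Z$, where $\tau>0$ and $Z$ is standard normal and independent of $(S',U)$. If $|\varphi'(0)|\le\delta_0$, then $\varphi''(0)>0$.*

Part (i) says that a substantial reduction in variance lowers the percentile. Part (ii) says that the percentile curves upward wherever it is nearly flat.

## 5. An Algorithm Based on Non-Robust Policies

Since $Y$ is monotone, we may replace $\mathcal K$ by $\mathcal K^\uparrow=(\mathcal K+\mathbb R_+^m)\cap[0,2]^m$. For a small tolerance $\zeta$, let $\widetilde Q(v)=Q_\epsilon(v\cdot X+\zeta Z)$, with $Z$ an independent standard normal variable. Write $\Pi_E$ for orthogonal projection onto $E$. A trial has three steps.

(1) Guess a standard deviation $s$, and draw $z$ as in Proposition 1. Discard the trial if $\dim E>L^2/\delta^2$.

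(2) Guess a mean cost $\hat c$ and a point $\hat e\in E$, and form the convex set
$$D=\{w\in\mathcal K^\uparrow:\ \|v\|\le s,\ \|M(v-z)\|\le2\delta s,\ |c-\hat c|\le2\zeta,\ \|\Pi_Ev-\hat e\|\le2\zeta\}.$$

(3) Find an approximately stationary point of $\widetilde Q(v)$ on $D$.

The guesses range over grids. The algorithm adds one candidate from a convex mean–standard deviation problem and returns the best candidate found.

Theorem 1 **(Tractability Beyond the Mode)**. *Fix $\epsilon$ and $\gamma$. There are a constant $C=C(\epsilon,\gamma)$ and a randomized algorithm with the following property. Let $B$ be log-concave, let $0<\eta\le1/2$, and suppose that some percentile-optimal policy is $\gamma$-falling. With probability at least $2/3$, the algorithm returns a mixture of non-robust optimal policies whose percentile cost is at most $Y^*+\eta$. It uses at most*
$$(m/\eta)^{\,C\,C_P^{\,C}}$$
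*solver calls, samples and operations.*

The bound is quasi-polynomial for every log-concave distribution, and polynomial on any family with bounded $C_P$. The constant $C$ comes from a compactness argument and is not explicit. The policies in the mixture may be optimal for different priors.

## 6. A Sharp Threshold for Dirichlet Beliefs

Dirichlet distributions arise as posteriors when the frequencies of the models are estimated from past episodes. For them, the hypotheses of Theorem 1 can be checked for all policies at once. Define
$$\theta(a)=\mathbb P(\mathrm{Gamma}(a,1)\le a-1).$$
Thus $\theta(a)=0$ for $a\le1$, $\theta(3/2)\approx0.199$, $\theta(2)=1-2/e$, and $\theta(a)\to1/2$ as $a\to\infty$.

Proposition 3 **(Dirichlet Tails)**. *Let $a>1$ and $0<\epsilon<\theta(a)$. There is $\gamma=\gamma(a,\epsilon)>0$ such that, for all $m\ge3$ and $\alpha\in[a,\infty)^m$, every linear function of $B\sim\mathrm{Dir}(\alpha)$ is $\gamma$-falling. For these distributions, $C_P$ can be taken to be an absolute constant.*

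Theorem 2 **(Sharp Threshold)**. *Fix $a>0$ and $\epsilon\in(0,1)$.*

*(i) Suppose $\epsilon<\theta(a)$. For every $m\ge3$, every $\mathcal K$ and every $B\sim\mathrm{Dir}(\alpha)$ with $\min_i\alpha_i\ge a$, an $\eta$-optimal policy can be found with probability at least $2/3$ using $\mathrm{poly}(m,1/\eta)$ solver calls, samples and operations.*

*(ii) Suppose $\epsilon>\theta(a)$ and $B\sim\mathrm{Dir}(a,\dots,a)$. There is $\eta_0>0$ such that, for all large $m$, any algorithm that estimates $Y^*$ within $\eta_0/m$ with probability at least $2/3$ on every $\mathcal K$ needs at least $\frac13e^{(m-2)/8}$ solver calls in the worst case. Reaching this accuracy is also NP-hard on an explicit family whose non-robust problems can be solved in linear time.*

In the hard instances, every policy's cost has standard deviation of order $1/m$. The unattainable accuracy is thus a fixed fraction of the uncertainty in the cost. These instances are general decision problems, and we do not claim that they are queues.

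Remark 1. Part (i) includes nonconvex problems. Let $B\sim\mathrm{Dir}(a,a,a)$ with $a\ge1$, $S=B_1+B_2$ and $U=B_1-B_2$. Then $U/S$ is symmetric and independent of $S$, so
$$f_S(y)\,\mathbb E[U^2\mid S=y]\propto y^{2a+1}(1-y)^{a-1}.$$
The differentiation that gives (3) below applies here, and shows that $Y$ is nonconvex whenever $Q_\epsilon(S)<(2a+1)/(3a)$. For $a=2$, this means $\epsilon>763/3888\approx0.196$, which is below $\theta(2)$. For $a=1$, it holds at every $\epsilon$. In these cases the floating-body formula $Y^*=\max_{b\in\mathcal L_\epsilon}V(b)$ cannot hold for all decision problems, because on singleton sets $\mathcal K$ it would make $Y$ convex.

## 7. Conclusion

Under log-concave ambiguity about a joint prior, percentile optimization reduces to Bayesian optimization with quasi-polynomial overhead whenever the optimal percentile clears the mode by a fixed margin. For symmetric Dirichlet beliefs, the overhead is polynomial below $\theta(a)$ and exponential in the worst case above it. We leave open the critical level $\epsilon=\theta(a)$, explicit values of the exponent, and the multilinear problem produced by independent class beliefs.

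## Appendix: Proofs

### A.1. Log-Concave Preliminaries

We use Prékopa's theorem that marginals of log-concave functions are log-concave. We also use two standard facts (Bobkov (1999), Lovász and Vempala (2007), Schuhmacher et al. (2011)).

**(L1)** Isotropic log-concave densities in one or two dimensions have a common bound $Ce^{-c\|x\|}$. Every sequence of them has a subsequence converging to another such density, uniformly on compact sets that avoid the boundary of the limit's support.

**(L2)** If $S$ is log-concave with density $f$ and standard deviation $\sigma$, then $I(p)=f(Q_p(S))$ is concave, and $c\min(p,1-p)\le\sigma I(p)\le1$ for an absolute constant $c>0$.

Let $(S,U)$ be a centered log-concave pair with unit variances. Write $U=\rho S+\sqrt{1-\rho^2}\,W$, where $(S,W)$ has an isotropic log-concave density $p$. If $|\rho|=1$, take $W$ to be an independent normal variable.

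A line $\{S=y\}$ with $y$ interior to the support of $S$ meets the boundary of the support of $p$ at most twice. By (L1) and dominated convergence, integrals of $p$ along such lines, against continuous weights of polynomial growth, are continuous in $y$. They also converge locally uniformly along the subsequences in (L1).

Put $q=Q_\epsilon(S)$. The same domination gives
$$\mathbb P(S+tW>y)-\epsilon=\int(q-y+tx)\,p(q,x)\,dx+o(|t|+|y-q|).$$
Together with positive homogeneity of quantiles, this yields
$$\frac d{dt}Q_\epsilon(S+tU)\Big|_{t=0}=\mathbb E[U\mid S=q].\tag1$$
By (L1) and (L2), this derivative is bounded by some $C_0=C_0(\epsilon)\ge1$. Rescaling and integrating shows that every centered log-concave pair satisfies
$$|Q_\epsilon(S+U)-Q_\epsilon(S)|\le C_0\operatorname{sd}(U).\tag2$$

We need one further consequence.

**(L3)** There is $r=r(\epsilon,\gamma)\in(0,1/4)$ such that, for such pairs, $S+U$ is $\gamma/2$-falling whenever $S$ is $\gamma$-falling and $\operatorname{sd}(U)\le2r\operatorname{sd}(S)$.

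Indeed, concavity of $I$ gives $I(\epsilon)/I(\epsilon+\gamma/2)\le1-\gamma^2/2<1-\gamma^2/4$ for $S$. If (L3) failed for every $r$, then (L1) would give standardized counterexamples with $S$ and $S+U$ converging to the same law. Their ratios would have the same limit, a contradiction.

### A.2. Proof of Proposition 1

Let $K$ be the cumulant generating function of $X$. Define symmetric tensors $A_i(x)$ by
$$e^{s\cdot x-K(s)}=\sum_{i\ge0}\langle A_i(x),s^{\otimes i}\rangle/i!.$$
For a symmetric tensor $T$ of order $i$, put $h_T=\langle A_i,T\rangle$. If $i\ge1$, the generating function gives $\mathbb Eh_T(X)=0$ and $\partial_lh_T=i\,h_{T(e_l,\cdot)}$. The Poincaré inequality and induction give
$$\mathbb Eh_T(X)^2\le(i!)^2C_P^{\,i}\|T\|_{\rm HS}^2.$$
By Cauchy–Schwarz, the bilinear form $N_{ij}=\mathbb E[A_i(X)\otimes A_j(X)]/(i!\,j!)$ has operator norm at most $C_P^{(i+j)/2}$.

Multiplying two generating functions and taking expectations gives, near the origin,
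$$K(s+t)-K(s)-K(t)=\log\Big(1+\sum_{i,j\ge1}N_{ij}(s^{\otimes i},t^{\otimes j})\Big).$$
Compare terms of bidegree $(i,j)$. On symmetric tensors, $\kappa_{i+j}$ is a fixed finite linear combination of tensor products of the forms $N_{i'j'}$, with orders summing to $(i,j)$. Operator norms multiply under tensor products. Hence, for $i,j\ge1$, the $d^i\times d^j$ flattening of $\kappa_{i+j}$ has norm at most $C_{ij}C_P^{(i+j)/2}$.

Choose $C_k$ large enough. The flattenings with $i=1$ give $\|M(v)\|_{\rm HS}\le L\|v\|$ and $\|\sum_lM(e_l)M(e_l)^{\mathrm T}\|\le L^2$. Those with $i=2$ give $\|\sum_lM(e_l)^{\mathrm T}M(e_l)\|\le L^2$. The matrix Gaussian series inequality (Tropp (2015), Theorem 4.1.1) states that the last two bounds imply
$$\mathbb E\|M(g)\|\le L\sqrt{2\log(d+n)}=\ell.$$

Thus the symmetric set $\mathcal C=\{x:\|M(x)\|\le2\ell\}$ has Gaussian measure at least $1/2$. By symmetry, for every vector $x$,
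$$\mathbb P(g\in x+\mathcal C)=e^{-\|x\|^2/2}\,\mathbb E[\cosh(x\cdot g)\mathbf 1_{\mathcal C}(g)]\ge\tfrac12e^{-\|x\|^2/2}.$$
Taking $x=2\ell v^*/(\delta s)$ shows that $\|M(z-v^*)\|\le\delta s$ with the stated probability. On that event, Weyl's inequality shows that $M(v^*)$ has at least $\dim E$ singular values above $\delta s$. Hence $\delta^2s^2\dim E\le L^2s^2$, proving (i).

For (ii), use $\|u^{\mathrm T}M(z)\|\le2\delta s$ and the triangle inequality. ∎

### A.3. Proof of Proposition 2

Suppose that one of the two parts fails along pairs $(S_l,U_l)$ with $k\to\infty$ and $\delta_0\to0$. Represent the pairs as in A.1 and pass to a convergent subsequence. Moments converge by (L1).

In the limit $(S,U)$, the variable $S$ is $\gamma$-falling, and every mixed cumulant of order at least three vanishes. With $\rho=\operatorname{Cov}(S,U)$, this means
$$\mathbb Ee^{sS+tU}=\mathbb Ee^{sS}\,\mathbb Ee^{tU}\,e^{\rho st}$$
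near the origin. By analytic continuation, the identity holds for all imaginary $s,t$. Differentiating at $t=0$ and inverting the Fourier transform gives
$$f(y)\,\mathbb E[U\mid S=y]=-\rho f'(y)$$
as distributions, where $f$ is the density of $S$.

Near $q=Q_\epsilon(S)$, the left side is continuous. By log-concavity and the falling property, $f'$ is bounded above there by a negative constant, almost everywhere. Therefore $\mathbb E[U\mid S=q]$ has the sign of $\rho$, and vanishes only if $\rho=0$.

*Part (i).* Failure along the sequence gives $\rho\le-r/4$ and $Q_\epsilon(S+tU)\ge q$ for all $t\in[0,r]$. But the derivative (1) is negative, a contradiction.

*Part (ii).* Here $\mu_l=\varphi_l'(0)\to0$. By (1), $\mathbb E[U\mid S=q]=0$. Hence $\rho=0$, and $S$ and $U$ are independent. Define
$$h_l^\pm(y)=f_l(y)\,\mathbb E[(U_l-\mu_l)_\pm^2\mid S_l=y].$$
These functions are smooth because of the Gaussian summand. With $q_l=\varphi_l(0)$, differentiating $\mathbb P(S_l+tU_l>\varphi_l(t))=\epsilon$ twice gives
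$$\varphi_l''(0)=-\frac{(h_l^++h_l^-)'(q_l)}{f_l(q_l)}.\tag3$$

Each $h_l^\pm$ is log-concave by Prékopa's theorem, since the squared positive part of an affine function is log-concave. Moreover, $h_l^\pm\to f\cdot\mathbb EU_\pm^2$ locally uniformly inside the support, and $\mathbb EU_\pm^2>0$.

Put $q'=Q_{\epsilon+\gamma}(S)<q$. Since $f(q)<f(q')$, we have $0<h_l^\pm(q_l)<h_l^\pm(q')$ for large $l$. Log-concavity then forces $(h_l^\pm)'(q_l)<0$. By (3), $\varphi_l''(0)>0$, a contradiction. ∎

### A.4. Proof of Theorem 1

Take $r$ from (L3), and take $k,\delta_0$ from Proposition 2 for $(\epsilon,\gamma/2,r)$. Put $\delta=\delta_0/10$ and $\zeta=c_1\eta/L$, where $c_1>0$ is sufficiently small in terms of $\epsilon$ and $\gamma$. Implied constants in error bounds depend only on $\epsilon$ and $\gamma$. Let $w^*$ be a $\gamma$-falling optimum with coordinates $(c^*,v^*)$, and let $\sigma=\|v^*\|$.

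*Small variance.* The additional candidate minimizes $c+C_0\|v\|$ on $\mathcal K^\uparrow$ to within $\eta/4$. By (2), its percentile is at most $Y^*+2C_0\sigma+\eta/4$. This is at most $Y^*+\eta/2$ if $\sigma\le\eta/(8C_0)$. From now on assume $\sigma>\eta/(8C_0)$, so that $L\zeta/\sigma\le8C_0c_1$ is as small as needed.

*A successful trial.* Call a trial successful if $\sigma+\zeta\le s\le\sigma+2\zeta$, the event in Proposition 1(i) holds, and
$$|\hat c-c^*|\le\zeta,\qquad\|\hat e-\Pi_Ev^*\|\le\zeta.$$
Then $D$ contains the cube $w^*+[0,\zeta\delta/L]^m$. Step (3) returns a point $\bar w\in D$ with
$$\nabla\widetilde Q(\bar v)\cdot(\bar v-v)\le\zeta\quad\text{for all }w\in D.\tag4$$
We show that $Y(\bar w)\le Y^*+O(\zeta)$.

Write $\Pi_{E^\perp}(\bar v-v^*)=Tu$ with $T\ge0$ and $\|u\|=1$, and put $v^\circ=\bar v-Tu$. Then $\|v^\circ-v^*\|\le3\zeta$ and $|\bar c-c^*|\le3\zeta$. If $T=0$, the claim follows from (2). Otherwise, for $0\le t\le T$, define
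$$S_t=(v^\circ+tu)\cdot X+\zeta Z,\qquad U=u\cdot X,\qquad\varphi(t)=Q_\epsilon(S_t).$$

The point $w_t=w^*+(t/T)(\bar w-w^*)$ lies in $D$. Its $v$-coordinate is within $3\zeta$ of $v^\circ+tu$, and its mean is within $3\zeta$ of $c^*$. By (2), $Y(w_t)=c^*+\varphi(t)+O(\zeta)$. Since $Y(w_t)\ge Y^*$,
$$\varphi(t)\ge\varphi(0)-O(\zeta)\qquad(0\le t\le T).\tag5$$

Proposition 1 also gives $\|u^{\mathrm T}M(v^\circ+tu)\|\le4\delta s+3L\zeta\le5\delta\sigma$. Put $\sigma_t=\operatorname{sd}(S_t)$. For $t\le\min(T,r\sigma_0)$, we have $\operatorname{sd}(S_t-v^*\cdot X)\le2r\sigma$. Thus $S_t$ is $\gamma/2$-falling and $\sigma_t\ge\sigma/2$. The mixed cumulants of $(S_t/\sigma_t,U)$ of orders 3 through $k$ are at most $5\delta\sigma/\sigma_t\le\delta_0$ in absolute value. Proposition 2 therefore applies at all these $t$.

We claim that $T\le r\sigma_0$. Otherwise, the bound $\|v^\circ+Tu\|\le s\le\|v^\circ\|+5\zeta$ gives
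$$2T\,v^\circ\cdot u+T^2\le10\zeta\sigma_0+25\zeta^2\le T^2/2.$$
Hence $\operatorname{Cov}(S_0/\sigma_0,U)\le-r/4$. By Proposition 2(i), $\varphi(t)<\varphi(0)-\delta_0\sigma_0$ for some $t\le r\sigma_0<T$. This contradicts (5).

Proposition 2(ii) now applies on all of $[0,T]$. Consequently, once $\varphi'$ is at least some level $\beta\in(0,\delta_0]$, it cannot later fall below $\beta$. Taking $w=w^*$ in (4) and using (2) gives $T\varphi'(T)\le4C_0\zeta$.

If $T\le5C_0\zeta/\delta_0$, then $\varphi(T)-\varphi(0)=O(\zeta)$ by (2). Otherwise put $\beta=5C_0\zeta/T<\delta_0$. Since $\varphi'(T)<\beta$, we have $\varphi'<\beta$ throughout, so $\varphi(T)-\varphi(0)\le5C_0\zeta$. In both cases
$$Y(\bar w)\le Y^*+O(\zeta)\le Y^*+\eta/2.$$

*Implementing a trial.* Given $x$ and $\nu>0$, apply multiplicative weights to the game $\max_{b\in\mathcal B}\min_{w\in\mathcal K}b\cdot(w-x)$, with the solver as best response (Freund and Schapire (1999)). After $O(\nu^{-2}\log m)$ calls, this yields either a mixture of returned policies with cost vector at most $x$, or a prior $b$ with $V(b)>b\cdot x-\nu$. The second outcome separates $x$ from $\mathcal K+\mathbb R^m_+ +\nu\mathbf 1$.

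The other constraints of $D$ are explicit. In a successful trial, $D$ contains a cube of inverse-polynomial side, so an inverse-polynomial $\nu$ makes the shift by $\nu\mathbf 1$ negligible. The ellipsoid method (Grötschel et al. (1988)) therefore optimizes linear functions over $D$ to inverse-polynomial accuracy with polynomial effort. Each accepted point comes with a mixture whose cost vector is no larger. The additional candidate is computed in the same way.

By (2), (3) and (L2), the Hessian of $\widetilde Q$ is $O(\zeta^{-2})$ on $\|v\|\le2$. By (L2), polynomially many samples estimate $\widetilde Q$ to inverse-polynomial accuracy. Finite differences then do the same for its gradient.

Run the Frank–Wolfe method with step length a small multiple of $\zeta^3$, estimating the maximum of the left side of (4) to within $\zeta/4$. Each step either certifies (4) or lowers $\widetilde Q$ by $\Omega(\zeta^4)$. It therefore stops after polynomially many steps. All trials are cut off at this budget.

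*Counting trials.* There are $O(1/\zeta)$ values of $s$. For each, $O((d+n)^{4L^2/\delta^2})$ draws of $z$ suffice to give a successful trial with probability at least $9/10$. The grid for $(\hat c,\hat e)$ has at most $(O(\sqrt d/\zeta))^{1+L^2/\delta^2}$ points.

Finally, estimate each candidate's percentile to within $\eta/4$ and return the best. A logarithmic increase in sample sizes makes all estimates valid simultaneously with probability at least $9/10$. Since $L^2=O(C_P^k)$ and $n\le kd^k$, the total effort has the stated form. ∎

### A.5. Proof of Proposition 3

Let $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ be independent, and put $N=\sum\alpha_i$ and $R=\sum G_i$. Then $B=G/R$ is Dirichlet and independent of $R$.

If $v$ has entries of both signs and all $\alpha_i>1$, the characteristic function of $S=v\cdot G$,
$$\chi(s)=\prod_j(1-\mathrm isv_j)^{-\alpha_j},$$
decays with a power greater than two. This justifies the differentiations of Fourier integrals below. In particular, the density $f$ of $S$ is $C^1$, and $\mathbb P(S>0)$ is $C^2$ in $v$.

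For $v=w-y\mathbf 1$ we have $S=R(w\cdot B-y)$. If $f_w$ is the density of $w\cdot B$, then $f(x)=\mathbb E[R^{-1}f_w(y+x/R)]$. Hence
$$\mathbb P(S>0)=\mathbb P(w\cdot B>y),\qquad f(0)=\frac{f_w(y)}{N-1},\qquad f'(0)=\frac{f_w'(y)}{(N-1)(N-2)}.\tag6$$

Lemma 1 **(Mass Beyond the Mode)**. *Suppose all $\alpha_i\ge a>1$ and $v$ has entries of both signs. If $f'(0)\ge0$, then $\mathbb P(S>0)\ge\theta(a)$.*

*Proof.* Fix $N_0\ge2a$. Minimize $F=\mathbb P(S>0)$ over pairs $(\alpha,v)$ of any length such that $\alpha_i\ge a$, $\sum\alpha_i\le N_0$, $\|v\|_\infty=1$, and the distribution function of $S$ is convex on $(-\infty,0]$. The lengths are bounded and the constraints are closed, so a minimizer exists.

A symmetric difference of two gamma variables is feasible, so the minimum is at most $1/2$ and some $v_i$ is negative. Some $v_i$ is also positive. Otherwise $f$ would be continuous, supported and nondecreasing on $(-\infty,0]$, and zero at 0, which is impossible. Delete the zero entries of $v$ and merge equal entries, adding their shapes.

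By log-concavity, the convexity constraint is equivalent to $J:=-f'(0)\le0$. For a standard exponential variable $\xi$, put
$$\psi(t)=\mathbb Ef(-t\xi)=\frac1{2\pi}\int\frac{\chi(s)}{1-\mathrm ist}\,ds>0,\qquad \Delta(t)=\frac{\psi(t)-\psi(0)-t\psi'(0)}{t^2}.$$
Then $\psi'(0)=J$. Differentiating the Fourier inversion formulas gives
$$\partial_{v_i}F=\alpha_i\psi(v_i),\quad\partial_{v_i}J=\alpha_i\Delta(v_i),\quad\partial_{\alpha_i}F=\int_0^{v_i}\psi,\quad\partial_{\alpha_i}J=\int_0^{v_i}\Delta,\tag7$$
and $\partial_{v_i}\psi(t)=\alpha_i(\psi(t)-\psi(v_i))/(t-v_i)$.

The function $F$ is homogeneous of degree 0 in $v$, and $\psi$ is homogeneous of degree $-1$ in $(v,t)$. Euler's identity therefore gives $\sum_i\alpha_iv_i\psi(v_i)=0$ and
$$t\psi'(t)=\Xi(t)\psi(t)-\sum_i\frac{\alpha_iv_i\psi(v_i)}{v_i-t},\qquad\Xi(t)=\sum_i\frac{\alpha_iv_i}{v_i-t}-1.\tag8$$

At the minimizer $J=0$, since otherwise we could lower some $v_i$ and rescale. Thus 0 is a mode of $f$, and $\psi'(t)=-\mathbb E[\xi f'(-t\xi)]$ satisfies
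$$t\psi'(t)<0\qquad(t\ne0).\tag9$$
In particular $\Delta(v_i)<0$. There is therefore a Lagrange multiplier $\mu>0$ with $\psi(v_i)+\mu\Delta(v_i)=0$ for all $i$. Define
$$e(t)=\psi(t)-\frac{\mu\psi(0)}{\mu+t^2},\qquad\text{so that}\qquad\psi+\mu\Delta=\frac{\mu+t^2}{t^2}\,e.$$
Then $e(0)=e(v_i)=0$, and hence
$$\psi(v_i)=\frac{\mu\psi(0)}{\mu+t^2}-\frac{(v_i-t)(v_i+t)}{\mu+t^2}\,\psi(v_i).$$
Substitute this into (8) and use $\sum\alpha_iv_i\psi(v_i)=0$. The result is $t\psi'=\Xi e+\mathrm{const}/(\mu+t^2)$. Setting $t=0$ shows that the constant vanishes, so
$$t\psi'(t)=\Xi(t)e(t).\tag{10}$$

The function $\Xi$ has a zero between any two consecutive entries of $v$ of the same sign. This is incompatible with (9) and (10). Hence there are exactly two entries, $v_1<0<v_2$.

On $(v_1,v_2)$, both fractions in $\Xi$ are positive and one exceeds 1, so $\Xi>0$. By (9) and (10), $e<0$ there except at 0. By (7), $\partial_{\alpha_1}(F+\mu J)>0$ and $\partial_{\alpha_2}(F+\mu J)<0$. These are the derivatives of $F$ when $v_1$ is adjusted to keep $J=0$. Minimality thus forces $\alpha_1=a$ and $\alpha_2=N_0-a$.

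By (6), the minimum equals
$$\mathbb P\Big(\mathrm{Beta}(a,N_0-a)\le\frac{a-1}{N_0-2}\Big).$$
It is nonincreasing in $N_0$, because the feasible sets grow. It tends to $\theta(a)$, because $N_0\,\mathrm{Beta}(a,N_0-a)$ converges in law to $\mathrm{Gamma}(a,1)$. ∎

*A uniform margin.* Fix $\epsilon'\in(\epsilon,\theta(a))$. Take a nonconstant $w$ and $p\in[\epsilon,\epsilon']$, and put $y=Q_p(w\cdot B)$ and $S=(w-y\mathbf 1)\cdot G$. By Lemma 1, $\lambda=-f'(0)/f(0)>0$. Let $\sigma=\operatorname{sd}(S)$, so that $\sigma\ge\max|v_i|$.

If $\lambda\sigma<1$, tilting $f$ by $e^{\lambda x}$ produces the gamma sum with the same shapes and weights $v_i/(1-\lambda v_i)$. Its density has zero derivative at 0, so its positive tail has mass at least $\theta(a)$. By (L1), tilting changes probabilities by $O(\lambda\sigma)$ as $\lambda\sigma\to0$. Hence $\lambda\sigma\ge c_2$ for some $c_2=c_2(a,\epsilon')>0$.

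For $I(p)=f_w(Q_p(w\cdot B))$, equations (6) and (L2), with $N\ge3$, give
$$\frac{I'(p)}{I(p)}=-\frac{f_w'(y)}{f_w(y)^2}=\frac{N-2}{N-1}\cdot\frac\lambda{f(0)}\ge\frac{c_2}2.$$
Therefore $I(\epsilon)/I(\epsilon+\gamma)\le e^{-c_2\gamma/2}\le1-\gamma^2$ for a small $\gamma$ depending only on $a$ and $\epsilon$.

*The Poincaré constant.* Let $h(B)$ be smooth and 1-Lipschitz in isotropic coordinates. Write its gradient in $B$ as $x$, shifted by a multiple of $\mathbf 1$ so that $\sum\alpha_ix_i=0$. The Lipschitz condition then reads $\sum\alpha_ix_i^2\le N(N+1)$.

A one-dimensional log-concave variable has Poincaré constant at most 12 times its variance (Bobkov (1999)). Tensorizing over the $G_i$ gives
$$\operatorname{Var}h(B)\le12\,\mathbb ER^{-2}\;\mathbb E\Big[\sum\alpha_ix_i^2+N(B\cdot x)^2\Big].$$
By Cauchy–Schwarz, $(B\cdot x)^2\le N(N+1)\sum B_i^2/\alpha_i$. Also $\mathbb E\sum B_i^2/\alpha_i\le2/(N+1)$. Thus
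$$\operatorname{Var}h(B)\le\frac{36N(N+1)}{(N-1)(N-2)}\le216.$$
For log-concave measures, the Poincaré constant is at most an absolute multiple of the supremum of the variances of 1-Lipschitz functions (Milman (2009)). This completes the proof. ∎

### A.6. Proof of Theorem 2

Part (i) follows from Theorem 1 and Proposition 3. For part (ii), we first show that percentile minimization contains norm maximization.

Let $F_a$ be the $\mathrm{Gamma}(a,1)$ distribution function, and define $x_0>0$ by $F_a(x_0)=\epsilon$. Since $\epsilon>\theta(a)$, we have $x_0>a-1$, and so
$$\beta=-\frac{aF_a''(x_0)}{2F_a'(x_0)}>0.$$
Let $H=\{u\in\mathbb R^m:u_1=0,\ \sum u_i=0\}$. For $u\in H$ with $\|u\|\le1$ and for $\tau\in(0,1)$, put
$$w(u)=\tfrac12(\mathbf 1-e_1+\tau u)\in[0,1]^m.$$
Then $2w(u)\cdot B-1=(-G_1+\tau\,u\cdot G)/R$. The variable $u\cdot G$ is independent of $G_1$. It has mean zero, variance $a\|u\|^2$, and fourth moment bounded in terms of $a$.

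Since $F_a$ is bounded and is smooth near $x_0$, Taylor's formula gives
$$\mathbb P(-G_1+\tau\,u\cdot G>-x)=F_a(x)+\tfrac12aF_a''(x)\tau^2\|u\|^2+O(\tau^3),$$
uniformly in $m$, $u$, and $x$ near $x_0$. For $m\ge m_0(\tau)$, the ratio $R/(ma)$ is within $\tau^3$ of 1 outside an event of probability $\tau^3$. Consequently
$$ma\,(2Y(w(u))-1)=-x_0-\beta\tau^2\|u\|^2+O(\tau^3).$$

Fix a rational $\tau$ that makes the error at most $\beta\tau^2/200$, and put $\eta_0=\beta\tau^2/(400a)$. Let $\mathcal U$ be a compact convex subset of the unit ball of $H$, and let $\mathcal K=w(\mathcal U)$. An estimate of $Y^*$ within $\eta_0/m$ then determines $\max_{\mathcal U}\|u\|^2$ within $1/100$.

*Solver calls.* Let $\mathcal U_0$ be the ball of radius $1/2$ in $H$. Let $\mathcal U_z$ be the convex hull of $\mathcal U_0$ and a uniformly random unit vector $z\in H$. The maximal squared norms are $1/4$ and $1$.

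For a prior $b$ with projection $b_H$ on $H$, let the solver return $u=0$ if $b_H=0$. Otherwise the solver gives the same answer on both instances unless $-z\cdot b_H>\|b_H\|/2$. By the standard spherical cap bound, this has probability at most $e^{-(m-2)/8}$.

Couple the two runs of an algorithm that makes at most $T$ calls. They differ with probability at most $Te^{-(m-2)/8}$. Success with probability $2/3$ on both instances requires this to be at least $1/3$.

*NP-hardness.* Take a graph with $n_e$ edges. Replacing it by polynomially many disjoint copies, we may assume that $m=2n_e+1\ge m_0$ and that $8n_e$ is a perfect square. Index all models except the first by the directed edges. A pure policy assigns a sign $x_i$ to each vertex and has cost vector $w(u)$, where
$$u_{(i,j)}=\frac{x_i-x_j}{\sqrt{8n_e}}.$$
Then $u\in H$, and $\|u\|^2$ is the fraction of edges cut. Under any prior the expected cost is affine in $x$, so the non-robust problem is solved in linear time.

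By convexity, mixing policies does not increase the maximum of $\|u\|^2$. An estimate of $Y^*$ within $\eta_0/m$ therefore determines the maximum cut within $n_e/100$. The maximum cut is at least $n_e/2$, so this approximates it within a factor $0.96$. Approximating the maximum cut within any factor greater than $16/17$ is NP-hard (Håstad (2001)). ∎
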